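# SOLVING FOR THE EIGENVALUE: A SHORT PROOF OF MUON'S TWO STABILITY EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent has one multiplier for each Hessian eigenvalue, so its stable interval can be read off directly. Practical Muon has two multipliers for each eigenvalue $\kappa$ of $\alpha\mathbf{RH}$, where $\mathbf{H}$ is the Hessian and $\mathbf{R}$ is the derivative of the Newton–Schulz map. Anonymous (2026) derived the quadratic equation for these multipliers and proved that the stable real values of $\kappa$ form an explicit interval. We give a simpler proof of the full theorem. We solve the equation for $\kappa$, in which it is linear, and ask which real values come from a multiplier of modulus at least one. One polynomial division and one inequality give the answer, proving necessity and sufficiency together. The proof needs no triangularization, discriminant, change to a half-plane, or Jury test. It also shows that the unstable multiplier is unique, real, and monotone in $\kappa$.

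## 1 INTRODUCTION

Along a Hessian eigenvector with eigenvalue $\lambda$, gradient descent has multiplier $\mu=1-\alpha\lambda$. Read backward, this relation says $\alpha\lambda=1-\mu$. The rays $\mu\ge1$ and $\mu\le-1$ therefore account for $\alpha\lambda\le0$ and $\alpha\lambda\ge2$. What remains is the stable interval $(0,2)$, whose upper endpoint marks the Edge of Stability (Cohen et al., 2021). We show that the same reading works for Muon.

Muon passes a combination of gradient and momentum through a nonlinear matrix map (Jordan et al., 2024). Theorem 1 of Anonymous (2026) describes the Jacobian of this update. Each eigenvalue $\kappa$ of a possibly nonsymmetric operator $\mathbf{K}$ contributes the two roots of a quadratic. For real $\kappa$, these roots are stable precisely between a lower and an upper edge. The original proof expands the quadratic and maps the unit disk to a half-plane. It then obtains three inequalities and shows that one is redundant.

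Our argument follows one multiplier at a time. Solving the quadratic equation for $\kappa$ gives a linear function of $\mu$, as in gradient descent, plus a simple pole inside the unit disk. Outside the disk, the pole can neither cancel the imaginary part of the linear term nor reverse its slope. The two real rays again account for all unstable real values of $\kappa$.

**Contributions.** The theorem is due to Anonymous (2026). This note contributes the following.

- **A proof from one inequality.** We prove Theorem 1 under its original hypotheses, including algebraic multiplicities. The only estimate is Equation 8, which does not involve $\kappa$. Appendix B contains the complete proof and relies on no cited result.
- **Consequences of the same calculation.** We obtain the behavior beyond both edges (Corollary 2) and the edges for other momentum rules (Corollary 3) without a further estimate.

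**Related work.** Without weight decay, the interval is known for momentum methods on convex quadratics (Gitman et al., 2019; Lee & Lee, 2026) and for Muon on a scalar quadratic (Li & Tan, 2026). Solving a characteristic equation for its parameter is the classical root locus idea (Evans, 1950). It is also standard for multistep linear iterations (Niethammer & Varga, 1983). The closest use of it for optimizers that we know is by Lee & Lee (2026). Our block multiplication is the usual one for commuting blocks (Silvester, 2000). Appendix A compares the arguments.

## 2 THE MUON UPDATE

Fix the batch and all random choices. The weights $\mathbf{W}$ and the momentum $\mathbf{M}$ each have $N$ real coordinates, which may belong to one matrix or several. Write $\mathbf{G}(\mathbf{W})$ for the batch gradient. With learning rate $\alpha$, momentum coefficient $\beta$, and decay per step $d$, the update is

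$$
\begin{aligned}
\mathbf{M}^+&=\beta\mathbf{M}+(1-\beta)\mathbf{G}(\mathbf{W}),\\
\mathbf{P}&=\beta\mathbf{M}^++(1-\beta)\mathbf{G}(\mathbf{W}),\\
\mathbf{W}^+&=(1-d)\mathbf{W}-\alpha\Psi(\mathbf{P}).
\end{aligned}\tag{1}
$$

In practice, $\Psi$ normalizes the *proposal* $\mathbf{P}$, runs five Newton–Schulz steps, and multiplies by a shape factor. We use only its differentiability at $\mathbf{P}$. Set

$$
\mathbf{H}=\mathrm{D}\mathbf{G}(\mathbf{W}),\qquad \mathbf{R}=\mathrm{D}\Psi(\mathbf{P}),\qquad \mathbf{K}=\alpha\mathbf{RH}.
$$

None of these operators is assumed to be symmetric, invertible, or diagonalizable. Let $\mathbf{A}$ denote the Jacobian of $(\mathbf{W},\mathbf{M})\mapsto(\mathbf{W}^+,\mathbf{M}^+)$. Its eigenvalues are the *multipliers*.

## 3 LOCAL STABILITY FROM ONE RATIONAL FUNCTION

We state the theorem, illustrate the argument on an example, and record two consequences.

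### 3.1 The Two Edges

Define

$$
p(\mu)=(\mu-\beta)(\mu-1+d),\qquad q(\mu)=(1-\beta)\big((1+\beta)\mu-\beta\big).
$$

**Theorem 1** (Two stability edges; Anonymous, 2026, Theorem 1)**.** *Let $\alpha>0$, $0\le\beta<1$, and $0\le d<2$. Suppose $\mathbf{G}$ is differentiable at $\mathbf{W}$ and $\Psi$ at $\mathbf{P}$. List the eigenvalues of $\mathbf{K}$ with algebraic multiplicity as $\kappa_1,\dots,\kappa_N\in\mathbb{C}$. Then*

$$
\det(\mu\mathbf{I}-\mathbf{A})=\prod_{j=1}^N\big(p(\mu)+\kappa_jq(\mu)\big).\tag{2}
$$

*Thus an eigenvalue $\kappa$ contributes as multipliers the two roots of*

$$
p(\mu)+\kappa q(\mu)=0.\tag{3}
$$

*If $\kappa$ is real, both roots lie in the open unit disk if and only if*

$$
-d<\kappa<U_{\beta,d},\qquad U_{\beta,d}=\frac{(1+\beta)(2-d)}{(1-\beta)(1+2\beta)}.\tag{4}
$$

*The number $+1$ is a root at the lower edge $\kappa=-d$, and $-1$ is a root at the upper edge $\kappa=U_{\beta,d}$.*

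For example, take $\beta=1/2$ and $d=0$. Equation 3 becomes

$$
-\frac34\,\kappa=\mu-\frac76+\frac{1/9}{\mu-1/3}.
$$

When $|\mu|\ge1$, we have $|\mu-1/3|^2\ge4/9$. The last term therefore removes at most a quarter of the imaginary part of $\mu$. On the real rays, it removes at most a quarter of the slope. The edges are the values at $\mu=1$ and $\mu=-1$, namely $\kappa=0$ and $\kappa=3$. Appendix B gives the proof for all parameters.

### 3.2 What Happens Beyond an Edge

Let $r$ be the zero of $q$, and define

$$
r=\frac{\beta}{1+\beta},\qquad w(\mu)=1-\frac{p(r)}{|\mu-r|^2}.\tag{5}
$$

The proof rests on the positivity of $w$ for $|\mu|\ge1$. The same quantity determines how fast an unstable multiplier moves.

**Corollary 2** (The unstable multiplier)**.** *Under the assumptions of Theorem 1, let $\kappa\le-d$ or $\kappa\ge U_{\beta,d}$. Exactly one root $\mu$ of Equation 3 has modulus at least one. It is simple and real, with $\mu\ge1$ in the first case and $\mu\le-1$ in the second. Moreover,*

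$$
\frac{\mathrm{d}\mu}{\mathrm{d}\kappa}=-\frac{1-\beta^2}{w(\mu)}<0.
$$

At $\mu=\pm1$, this recovers the two crossing slopes in Appendix D.1 of Anonymous (2026). Appendix C.1 gives the proof.

### 3.3 Other Momentum Rules

Changing the mixture of gradient and momentum moves the pole $r$ within $[0,\beta]$. The argument works throughout that range.

**Corollary 3** (Edges for a general mixture)**.** *Replace the proposal in Equation 1 by $\mathbf{P}=\theta\mathbf{M}^++(1-\theta)\mathbf{G}(\mathbf{W})$, where $0\le\theta\le1$. Theorem 1 then holds with $q(\mu)=(1-\theta\beta)\mu-(1-\theta)\beta$ and stable interval*

$$
-d<\kappa<\frac{(1+\beta)(2-d)}{1+\beta-2\theta\beta}.
$$

This mixture is quasi-hyperbolic momentum (Ma & Yarats, 2019). At $d=0$, the threshold is that of Gitman et al. (2019). At $\theta=1$, it is the one that Anonymous (2026, Appendix I) derives separately for Sophia with a fixed denominator. Appendix C.2 gives the proof.

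## 4 CONCLUSION

Muon's two edges arise in the same way as those of gradient descent. They are the images of $+1$ and $-1$ under the map from a multiplier to its eigenvalue. Momentum adds one pole to that map, and one inequality shows that the pole creates no other real instability. The theorem concerns a single Jacobian, and its interval applies to real eigenvalues of $\mathbf{K}$. Our proof has the same scope.

## AI USE STATEMENT

An AI system produced the proofs and text of this note. No numerical or formal verification was run.

## GUIDE TO THE APPENDIX

Appendix A places the argument among earlier proofs. Appendix B proves Theorem 1 and can be read first. Appendix C derives the two corollaries.

## A RELATED WORK IN DETAIL

**The Original Proof.** The only earlier proof of the full statement that we know is in Appendix D.1 of Anonymous (2026). It is already short. Table 1 lists what changes. The determinant step is the same elimination in a more convenient arrangement, and the main saving is in locating the roots.

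Table 1: Steps in the two proofs of Theorem 1.

| Task | Anonymous (2026) | This note |
|---|---|---|
| Compute the determinant | Form the blocks of $\mathbf{A}$, take a Schur complement, combine terms, and extend to $\mu=\beta$ | Multiply blocks that already display the factors of $p$ and $q$, then cancel a common factor |
| Separate the eigenvalues | Schur triangularization | Definition of algebraic multiplicity |
| Locate the roots | Expand the quadratic, apply a Möbius map, and use the half-plane criterion | Divide $p$ by $\mu-r$ |
| Obtain the interval | Evaluate three Jury conditions and prove the third redundant | Check one inequality and evaluate at $\pm1$ |

**Arguments from the Coefficients.** Recent analyses of Nesterov momentum also use the three conditions of Jury (1964); see Wu (2026, Theorem 10.1) and Sharma et al. (2026). These conditions can be proved without a Möbius map by separating real and nonreal roots. That route still has two implications to prove and a third condition to eliminate. Gitman et al. (2019) work with the explicit roots in three cases, which also gives them the convergence rate. For heavy ball momentum with a nonsymmetric operator, Gidel et al. (2019, Theorem 3) obtain one quadratic per eigenvalue.

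**Arguments from the Root Locus.** Niethammer & Varga (1983) describe convergence regions of multistep iterations through rational maps. The function $h$ below is a translate of a Joukowski map $z\mapsto z+c/z$, and the formula for its imaginary part is classical. Lee & Lee (2026) study the first crossing of the unit circle for positive curvature without decay. Their Appendix B.3 uses a sign argument on the circle to place this crossing at $-1$ for positive mixtures of moving averages. We use a sign that holds on the whole set $|\mu|\ge1$. This identifies every unstable real $\kappa$, of either sign, without finding a stable starting value or following the roots from it.

## B PROOF OF THEOREM 1

### B.1 The Characteristic Polynomial

Subtracting the first line of Equation 1 from the second gives $\mathbf{P}=(1+\beta)\mathbf{M}^+-\beta\mathbf{M}$. The linearized update is therefore

$$
\begin{aligned}
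\Delta\mathbf{W}^++\alpha(1+\beta)\mathbf{R}\,\Delta\mathbf{M}^+&=(1-d)\Delta\mathbf{W}+\alpha\beta\mathbf{R}\,\Delta\mathbf{M},\\
\Delta\mathbf{M}^+&=(1-\beta)\mathbf{H}\,\Delta\mathbf{W}+\beta\,\Delta\mathbf{M}.
\end{aligned}
$$

In block form, this says

$$
\begin{pmatrix}\mathbf{I}&\alpha(1+\beta)\mathbf{R}\\0&\mathbf{I}\end{pmatrix}(\mu\mathbf{I}-\mathbf{A})
=\begin{pmatrix}(\mu-1+d)\mathbf{I}&\alpha\big((1+\beta)\mu-\beta\big)\mathbf{R}\\-(1-\beta)\mathbf{H}&(\mu-\beta)\mathbf{I}\end{pmatrix}.\tag{6}
$$

Multiply on the right by $\begin{pmatrix}(\mu-\beta)\mathbf{I}&0\\(1-\beta)\mathbf{H}&\mathbf{I}\end{pmatrix}$. The result is block upper triangular, with diagonal blocks $p(\mu)\mathbf{I}+q(\mu)\mathbf{K}$ and $(\mu-\beta)\mathbf{I}$. Taking determinants and cancelling the nonzero polynomial $(\mu-\beta)^N$ gives

$$
\det(\mu\mathbf{I}-\mathbf{A})=\det\big(p(\mu)\mathbf{I}+q(\mu)\mathbf{K}\big).
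$$

The defining identity $\det(t\mathbf{I}-\mathbf{K})=\prod_j(t-\kappa_j)$ has homogeneous form $\det(x\mathbf{I}+y\mathbf{K})=\prod_j(x+y\kappa_j)$. Equation 2 follows.

### B.2 The Stable Interval

With $r=\beta/(1+\beta)$, we have $q(\mu)=(1-\beta^2)(\mu-r)$. On the set $|\mu|\ge1$, Equation 3 is thus equivalent to

$$
h(\mu)=-(1-\beta^2)\kappa,\qquad\text{where}\quad h(\mu)=\frac{p(\mu)}{\mu-r}=\mu+b+\frac{p(r)}{\mu-r}\tag{7}
$$

for a real constant $b$. Since $0\le r\le\beta<1$ and $d\ge0$, on this set

$$
p(r)=(\beta-r)(1-r-d)<(1-r)^2\le|\mu-r|^2.\tag{8}
$$

Hence $w(\mu)=1-p(r)/|\mu-r|^2$ is positive there. Equation 7 gives

$$
\operatorname{Im}h(\mu)=w(\mu)\operatorname{Im}\mu,\qquad\text{and}\qquad h'(\mu)=w(\mu)\ \text{ for real }\mu.
$$

So on $|\mu|\ge1$, the function $h$ is real only on the rays $(-\infty,-1]$ and $[1,\infty)$. It is continuous and increasing on each, and $h(\mu)\to\pm\infty$ as $\mu\to\pm\infty$. Its real values on $|\mu|\ge1$ are therefore exactly

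$$
(-\infty,h(-1)]\ \cup\ [h(1),\infty).
$$

Substitution in $p(\mu)/(\mu-r)$ gives

$$
h(1)=(1-\beta^2)d,\qquad h(-1)=-\frac{(1+\beta)^2(2-d)}{1+2\beta}=-(1-\beta^2)U_{\beta,d}.
$$

By Equation 7, a real $\kappa$ has a root with $|\mu|\ge1$ if and only if $\kappa\le-d$ or $\kappa\ge U_{\beta,d}$. The two endpoints have the roots $+1$ and $-1$, respectively. This proves Theorem 1. ∎

## C PROOFS OF THE COROLLARIES

### C.1 Proof of Corollary 2

Since $0\le d<2$, we have $h(-1)<0\le h(1)$. The two rays thus have disjoint images, and $h$ is strictly increasing on each. Equation 7 therefore has exactly one solution with $|\mu|\ge1$, and it lies on the stated ray. At this solution, the derivative of

$$
p(\mu)+\kappa q(\mu)=(\mu-r)\big(h(\mu)+(1-\beta^2)\kappa\big)
$$

with respect to $\mu$ is $(\mu-r)w(\mu)\ne0$. The root is simple, and so depends smoothly on $\kappa$. Differentiating Equation 7 gives the slope. ∎

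### C.2 Proof of Corollary 3

Now set $r=(1-\theta)\beta/(1-\theta\beta)$, which lies in $[0,\beta]$. Eliminating the gradient gives $\mathbf{P}=(\mathbf{M}^+-r\mathbf{M})/(1-r)$. The two upper right blocks in Equation 6 become $\alpha\mathbf{R}/(1-r)$ and $\alpha(\mu-r)\mathbf{R}/(1-r)$. Appendix B.1 then gives Equation 2 with

$$
q(\mu)=\frac{1-\beta}{1-r}(\mu-r)=(1-\theta\beta)(\mu-r).
$$

In Equation 7, the positive constant $1-\theta\beta$ replaces $1-\beta^2$. Equation 8 still holds because $0\le r\le\beta$, so the real values of $h$ on $|\mu|\ge1$ are again $(-\infty,h(-1)]\cup[h(1),\infty)$. The edges are

$$
-\frac{p(1)}{q(1)}=-d,\qquad -\frac{p(-1)}{q(-1)}=\frac{(1+\beta)(2-d)}{1+\beta-2\theta\beta}.\qquad∎
$$
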